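# All explicit primal-dual forward-backward methods and their largest step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two classes of primal-dual algorithms for composite convex problems are known to be forward-backward iterations on the primal-dual product space, in two different metrics. We determine all the metrics on this space whose backward step can be computed with finitely many proximity operators. With a nonsmooth primal term, the first class is the only one, up to signs. Without it, there are many others, and they permit larger steps. When only the norms of the $m$ linear operators are given, the exact step size region is governed by a polygon inscribed in a circle. It is attained by a third, inversion-free class of algorithms, which improves the usual bound by a factor of up to $\pi^2/4$. When the metric is adapted to the operators, the largest possible factor is of order $m^{\arccos(\mu-1)/\pi}$, where $\mu\in\,]0,2[$ is the normalized gradient step. Consequences for image restoration are given.

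## 1. Introduction

A standard variational model in image recovery is

$$\underset{x\in\mathcal H}{\text{minimize}}\;\; f(x)+\sum_{i=1}^m (g_i\,\square\,\ell_i)(L_ix)+h(x).\tag{1}$$

The convex functions $f$ and $g_i$ are used through their proximity operators, $h$ and $\ell_i^*$ through their gradients, and the operators $L_i$ are linear. Combettes, Condat, Pesquet, and Vũ [7] showed that several methods for (1) are a single forward-backward iteration on the product of the primal and dual spaces. They use two metrics for which the backward step splits. The first gives the algorithms of [4, 9, 12, 22]. The second requires $f=0$ and gives those of [6, 17]. In both cases, the primal step operator $U$ and the dual step operators $U_i$ are required to satisfy

$$\sum_{i=1}^m\|E_i\|^2<1,\qquad\text{where }E_i=\sqrt{U_i}\,L_i\sqrt U .\tag{2}$$

The sum can be refined to $\|\sum_iE_i^*E_i\|$; see [10]. We ask which other metrics split, and how large the steps can be in the best of them.

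Let $\mu$ be a Lipschitz constant of $\sqrt U\circ\nabla h\circ\sqrt U$, and suppose for this overview that $\ell_i^*=0$. The answer has three parts.

- If $f$ is arbitrary, only the first metric and its sign changes split. If $f=0$, the metrics that split form a larger family, which we describe completely (Theorem 4.2).
- If $f=0$, the best condition in terms of the norms $\|E_i\|$ is $\Lambda(c)<1$ (Theorem 4.5). Here $c_0=\mu/2$, $c_i=\|E_i\|^2$, and, for any finite list $c$ of positive numbers,
$$\frac1{\Lambda(c)}=\min\Big\{\sum_j\frac{\sin^2\alpha_j}{c_j}\;\Big|\;\alpha_j\geqslant0,\ \sum_j\alpha_j=\frac\pi2\Big\}.\tag{3}$$
In particular, it suffices that $\max_jc_j<1$ and $\sum_{j=0}^mc_j<2$.
- If $f=0$, the supremum of $\|\sum_iE_i^*E_i\|$ over all operators and all usable metrics lies between $m^\gamma$ and $(4m)^\gamma$, where $\gamma=\arccos(\mu-1)/\pi$ (Theorem 4.7). For the usual gradient step $\mu=1$, it is of order $\sqrt m$.

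Triangular structure is a familiar way of making a resolvent explicit [15]. It also underlies the description of frugal splittings [1, 20], which combine one call to each resolvent with linear operations. Our classification allows any finite number of adaptive calls, in any metrics, and arbitrary operations between them.

Sequential dual updates are known to permit larger steps when $h=0$. Applying linearized ADMM to two groups of blocks gains a factor of up to 2; see [18]. The closest work we know is that of Xu [23], whose hybrid Jacobi/Gauss–Seidel method has mixing coefficients with the same difference structure as those of our third class. It is a different iteration, it has no counterpart of $h$, and its coefficients are found by semidefinite programming. For many equal blocks it gains a factor of about $2.18$, against $\pi^2/4\approx2.47$ here (Section 4.3). For parallel updates, arguments outside forward-backward theory raise the bound in (2) to $4/3$, under restrictions on the other parameters [2, 16]. Other schemes add auxiliary variables [5, 24]. Our necessary conditions delimit the forward-backward theorem on the primal-dual space. They do not assert divergence beyond its hypotheses, and they do not concern larger spaces.

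Section 2 collects background. Section 3 characterizes the resolvents that can be computed in finitely many steps. Section 4 contains the main results, and Section 5 applies them to image restoration.

## 2. Notation and background

Hilbert spaces are real, and our convex-analytic notation follows [3]. For bounded self-adjoint operators, $X\succ Y$ means that $X-Y\succcurlyeq\alpha\,\mathrm{Id}$ for some $\alpha>0$. A *metric* is an operator $W\succ0$. We set $\|x\|_W^2=\langle Wx,x\rangle$ and, for $\varphi\in\Gamma_0(\mathcal H)$,
$$\operatorname{prox}^W_\varphi(w)=\operatorname*{argmin}_y\ \varphi(y)+\tfrac12\|y-w\|_W^2.$$
We write $T^{\rm s}=(T+T^*)/2$ and $T^{\rm a}=(T-T^*)/2$. The imaginary unit is $\mathrm i$.

The following is a special case of [7, Theorem 3.1].

**Theorem 2.1.** *Let $A$ be maximally monotone and $B$ cocoercive, with $\operatorname{zer}(A+B)\neq\varnothing$. Let $\alpha>0$ and $\beta>1/2$. Suppose that $M_n\succcurlyeq M_{n+1}\succcurlyeq\alpha\,\mathrm{Id}$ and that $M_n^{-1/2}BM_n^{-1/2}$ is $\beta$-cocoercive for every $n$. Let $\lambda_n\in\,]0,1]$ with $\inf\lambda_n>0$. Then the iteration*
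$$z_{n+1}=z_n+\lambda_n\big((M_n+A)^{-1}(M_nz_n-Bz_n)-z_n\big)\tag{4}$$
*converges weakly to a zero of $A+B$.*

We also need the antiperiodic case of Izmestiev's discrete Wirtinger inequality [13, Theorem 2]. We include a short proof.

**Lemma 2.2.** *Let $\alpha_0,\dots,\alpha_m\in\,]0,\pi/2[$ have sum $\pi/2$. Let $Z_0,\dots,Z_m$ lie in a Hilbert space, and set $Z_{-1}=-Z_m$. Then*
$$\sum_{j=0}^m\Big(\frac{\|Z_j-Z_{j-1}\|^2}{\sin2\alpha_j}-\tan\alpha_j\big(\|Z_j\|^2+\|Z_{j-1}\|^2\big)\Big)\geqslant0.$$

*Proof.* On consecutive intervals of lengths $2\alpha_j$, join $Z_{j-1}$ to $Z_j$ by a solution of $y''+y=0$. The $j$th term equals the integral of $\|y'\|^2-\|y\|^2$ over the $j$th interval. The function $y$ extends to a continuous $\pi$-antiperiodic function. It has only odd Fourier frequencies, so the total integral is nonnegative. ∎

## 3. A general criterion for explicit resolvents

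Let $\mathcal E$ be a finite direct sum of nonzero Hilbert spaces $\mathcal E_i$. Let $T=(T_{ij})$ be a bounded operator on $\mathcal E$ with $T^{\rm s}\succ0$, and let $b\in\mathcal E$. For any $\varphi_i\in\Gamma_0(\mathcal E_i)$, strong monotonicity gives a unique $q$ such that
$$(\forall i)\qquad b_i\in(Tq)_i+\partial\varphi_i(q_i).\tag{5}$$

A *procedure* is a deterministic rule that knows $T$ and $b$, but not the functions $\varphi_i$. At each stage, given the previous answers, it either stops and returns a point, or submits a query $(i,W,w)$ and receives $\operatorname{prox}^W_{\varphi_i}(w)$. By Moreau's decomposition, this also covers calls to the conjugates. We say that (5) is *explicit* if some procedure stops and returns $q$ for every choice of the $\varphi_i$.

**Theorem 3.1.** *System (5) is explicit if and only if, for some ordering of the indices, $T$ is block lower triangular with self-adjoint diagonal blocks. One query per function then suffices.*

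*Proof.* If $T$ has this form, compute successively
$$q_i=\operatorname{prox}^{T_{ii}}_{\varphi_i}\Big(T_{ii}^{-1}\Big(b_i-\sum_{j<i}T_{ij}q_j\Big)\Big).$$

Suppose that it does not. Repeatedly delete an index $i$ such that $T_{ii}$ is self-adjoint and $T_{ij}=0$ for all remaining $j\ne i$. This halts at a nonempty set of indices. Taking $\varphi_j=\iota_{\{0\}}$ for the deleted ones, we may assume that none was deleted. Then, for every $i$ and every metric $W$,
$$\text{the linear map } q\mapsto Wq_i-(Tq)_i\text{ is nonzero.}\tag{6}$$

We construct a resisting oracle in the sense of [21]. We maintain smooth convex functions $\varphi_i$, initially $\|\cdot\|^2/2$, that are consistent with all the answers given so far. We also maintain the property $q_i\notin Y_i$ for every $i$, where $q$ solves (5) for the current functions and $Y_i$ is the finite set of answers concerning $\varphi_i$.

The solution can be moved without changing any answer. Choose $\rho>0$ such that the closed ball of center $q_i$ and radius $2\rho$ misses $Y_i$ for every $i$. Fix a smooth function $\chi$ equal to 1 on $]-\infty,1]$ and to 0 on $[4,+\infty[$. For $\|q'-q\|<\rho$, put $\delta_i=b_i-(Tq')_i-\nabla\varphi_i(q_i')$ and add to $\varphi_i$ the function
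$$y\mapsto\chi\big(\|y-q_i\|^2/\rho^2\big)\,\langle\delta_i,y-q_i\rangle .$$
The new solution is $q'$, and $q_i'\notin Y_i$. The gradients on $Y_i$ are unchanged, and hence so are the previous answers. The perturbation and its first two derivatives tend to zero uniformly as $q'\to q$. At stage $k\geqslant0$ we require them to be bounded by $2^{-k-2}$. All Hessians then stay above $\mathrm{Id}/2$.

If the procedure stops, such a move gives two instances with the same answers and different solutions, so it errs on one of them. If it submits $(i,W,w)$, use (6) to move to a point $q'$ such that
$$Wq_i'+b_i-(Tq')_i\neq Ww,$$
and answer according to the new functions. The answer $y$ satisfies $Wy+\nabla\varphi_i(y)=Ww$. Hence $y\ne q_i'$, and the property is maintained.

If this continues forever, the perturbations sum to a convex instance that is consistent with every answer. On this instance the procedure never stops. ∎

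## 4. Explicit primal-dual methods

### 4.1 Formulation

We use the setting of [7, 8], with the linear term and the translations absorbed into $h$ and the $g_i$.

**Problem 4.1.** Let $f\in\Gamma_0(\mathcal H)$, and let $h\colon\mathcal H\to\mathbb R$ be convex with a Lipschitzian gradient. For $1\leqslant i\leqslant m$, let $g_i,\ell_i\in\Gamma_0(\mathcal G_i)$ with $\ell_i$ strongly convex, and let $L_i\colon\mathcal H\to\mathcal G_i$ be bounded, linear, and nonzero. Set $\mathcal G=\bigoplus_i\mathcal G_i$, $g=\bigoplus_ig_i$, $\ell=\bigoplus_i\ell_i$, and $Lx=(L_ix)_i$. On $\mathcal H\oplus\mathcal G$, define
$$A(x,v)=(\partial f(x)+L^*v)\times(\partial g^*(v)-Lx),\qquad B(x,v)=(\nabla h(x),\nabla\ell^*(v)).$$
Find a zero of $A+B$, assuming that one exists.

The operator $A$ is maximally monotone, $B$ is cocoercive, and each zero of $A+B$ solves (1) and its dual [7, 8]. Every metric on $\mathcal H\oplus\mathcal G$ can be written as
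$$M=\begin{pmatrix}U^{-1}&Q^*\\Q&R\end{pmatrix},\qquad Q=(Q_i)_i,\quad R=(R_{ij})_{i,j}.$$
Evaluating $(M+A)^{-1}$ is a system of the form (5), with unknown functions $f,g_1^*,\dots,g_m^*$. We call $M$ *explicit* if this system is explicit. We call it *explicit for $f=0$* if the same holds when $f=0$ is known to the procedure.

**Theorem 4.2.**

1. *$M$ is explicit if and only if $R$ is block diagonal and $Q_i\in\{L_i,-L_i\}$ for every $i$.*
2. *$M$ is explicit for $f=0$ if and only if, after renumbering the dual blocks, each $Q_iUL_i^*$ is self-adjoint and*
$$R_{ij}=(Q_i-L_i)U(Q_j+L_j)^*\quad\text{whenever }i<j.$$

*Proof.* 1. Give the primal block the index 0. The linear part of $M+A$ has the off-diagonal blocks $(Q_i+L_i)^*$ at $(0,i)$, $Q_i-L_i$ at $(i,0)$, and $R_{ij}$ at $(i,j)$. By Theorem 3.1, one block in each opposite pair must vanish. Since $R_{ji}=R_{ij}^*$, this gives the stated form. Conversely, list first the indices with $Q_i=L_i$, then 0, then the others.

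2. The relation $(p,q)=(M+A)^{-1}(b_0,b)$ is equivalent to
$$p=U\big(b_0-(Q+L)^*q\big),\qquad b-(Q-L)Ub_0\in Tq+\partial g^*(q),$$
where
$$T=R-(Q-L)U(Q+L)^*.\tag{7}$$
We have $T^{\rm s}=R-QUQ^*+LUL^*\succ0$ and $T^{\rm a}=LUQ^*-QUL^*$. The result follows from Theorem 3.1. ∎

For these metrics, we call $U$ and $U_i=T_{ii}^{-1}$ the *step operators*, with $T$ given by (7). In case 1, $T_{ii}=R_{ii}$. To see their role, let $f=0$ and $y=x-U(\nabla h(x)+L^*v)$. The unrelaxed step (4) maps $(x,v)$ to the pair $(p,q)$ defined by
$$Ly-Q(y-x)-\nabla\ell^*(v)\in T(q-v)+\partial g^*(q),\qquad p=y-U(Q+L)^*(q-v).\tag{8}$$
The two classes of [7] correspond to $Q=-L$ and $Q=0$.

Let $\mu>0$ and $\nu_i\geqslant0$ be Lipschitz constants of $\sqrt U\circ\nabla h\circ\sqrt U$ and $\sqrt{U_i}\circ\nabla\ell_i^*\circ\sqrt{U_i}$, and set
$$D=\operatorname{diag}(\mu U^{-1},\nu_1U_1^{-1},\dots,\nu_mU_m^{-1}).$$
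The function $\langle D\,\cdot,\cdot\rangle/2-h\oplus\ell^*$ is convex. By [3, Theorem 18.15], $M\succcurlyeq\beta D$ therefore implies that $M^{-1/2}BM^{-1/2}$ is $\beta$-cocoercive. The converse holds in the quadratic case $B=D$. Hence Theorem 2.1 applies to $M$ for all smooth terms with these constants exactly when
$$M\succ D/2.$$
We then call $M$ *admissible*.

By a Schur complement, a metric in Theorem 4.2(1) is admissible if and only if every $\nu_i<2$ and
$$\frac\mu2+\Big\|\sum_i\frac{E_i^*E_i}{1-\nu_i/2}\Big\|<1 .$$
This condition does not depend on the signs, so no metric improves on the first class when $f$ is arbitrary.

**From now on, $f=0$.** A nonzero $f$ can still be handled as an additional function $g_i$ with $L_i=\mathrm{Id}$. We say that $(U,U_1,\dots,U_m)$ is *attainable* if these are the step operators of an admissible metric that is explicit for $f=0$. We write $Ex=(E_ix)_i$ and $\omega=\mu/(2-\mu)$.

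**Lemma 4.3.** *The step operators are attainable if and only if $\mu<2$ and, after renumbering, there exist a bounded $Q\colon\mathcal H\to\mathcal G$ and a block lower triangular $T$ with identity diagonal blocks such that*
$$T^{\rm a}=EQ^*-QE^*,\qquad T^{\rm s}\succ EE^*+\omega QQ^*+\tfrac12\operatorname{diag}(\nu_i\,\mathrm{Id}).\tag{9}$$

*Proof.* Multiply $M$ and $D$ on both sides by $\operatorname{diag}(\sqrt U,\sqrt{U_1},\dots,\sqrt{U_m})$, and keep the same letters for the rescaled blocks. Then (7) becomes $T=R-(Q-E)(Q+E)^*$, with $T_{ii}=\mathrm{Id}$. The equality in (9) says that $R$ is self-adjoint. Admissibility says that $\mu<2$ and
$$R-(1+\omega)QQ^*\succ\tfrac12\operatorname{diag}(\nu_i\,\mathrm{Id}).$$
Since $T^{\rm s}=R-QQ^*+EE^*$, this is the inequality in (9). ∎

Triangularity gives $T_{ij}=2T^{\rm a}_{ij}$ for $j<i$. Thus, with $u_i=E_i^*v_i$ and $a_i=Q_i^*v_i$, the inequality in (9) says that the following form is coercive:
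$$\mathcal F(v)=\sum_i\Big(1-\frac{\nu_i}2\Big)\|v_i\|^2+2\sum_{j<i}\big(\langle u_i,a_j\rangle-\langle a_i,u_j\rangle\big)-\Big\|\sum_iu_i\Big\|^2-\omega\Big\|\sum_ia_i\Big\|^2.\tag{10}$$

### 4.2 A polygon inequality

Let $c=(c_0,\dots,c_m)$ have positive entries. We call a feasible point $\alpha$ of (3) *critical* in either of the following cases, and attach weights $w_j$ to it.

- **(a)** All $\alpha_j$ lie in $]0,\pi/2[$, and $\sin2\alpha_j=\kappa c_j$ for some $\kappa>0$. Set $w_j=\tan\alpha_j/\sum_k\tan\alpha_k$.
- **(b)** For some $k$, $\alpha_k=\pi/2$ and $c_k\geqslant\sum_{j\ne k}c_j$. Set $w_k=1$, and $w_j=0$ otherwise.

In case (a), the numbers $4\alpha_j$ are the central angles of a polygon with side lengths $c_j$ inscribed in a circle. In case (b), one side is too long for a nondegenerate polygon to exist. In both cases, define
$$t_i=\sum_{1\leqslant j<i}w_j-\sum_{i<j\leqslant m}w_j,\qquad\text{so that}\quad-1\leqslant t_1\leqslant\dots\leqslant t_m\leqslant1.\tag{11}$$
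For any $t\in\mathbb R^m$ and any vectors $u_1,\dots,u_m$ in a Hilbert space, set
$$K_t(u)=\Big\|\sum_{i=1}^mu_i\Big\|^2-2\sum_{1\leqslant j<i\leqslant m}(t_i-t_j)\langle u_i,u_j\rangle+\omega\Big\|\sum_{i=1}^mt_iu_i\Big\|^2 .$$

**Proposition 4.4.** *The minimizers in (3) are exactly the critical points, and*
$$\max\Big\{\max_jc_j,\ \frac4{\pi^2}\sum_jc_j\Big\}\leqslant\Lambda(c)\leqslant\max\Big\{\max_jc_j,\ \frac12\sum_jc_j\Big\}.\tag{12}$$
*If moreover $c_0<1$ and $\omega=c_0/(1-c_0)$, the following hold.*

1. *If $\Lambda(c)<1$ and $t$ is given by (11), then $K_t(u)\leqslant\Lambda(c)\sum_{i=1}^m\|u_i\|^2/c_i$ for every $u$.*
2. *If some $t\in\mathbb R^m$ satisfies $K_t(\xi)<\sum_{i=1}^m\xi_i^2/c_i$ for every nonzero $\xi\in\mathbb R^m$, then $\Lambda(c)<1$.*

*Proof.* **Minimizers are critical.** If $\alpha_j=0$ and $0<\alpha_k<\pi/2$, a small transfer from $\alpha_k$ to $\alpha_j$ lowers the objective. A minimizer is therefore an interior point or a vertex. At an interior point, the Lagrange condition is (a). At the vertex $\alpha_k=\pi/2$, let $C=\sum_{j\ne k}c_j$ and perturb to $\alpha_j=\varepsilon c_j$ for $j\neq k$. The objective changes by $\varepsilon^2(C-C^2/c_k)+o(\varepsilon^2)$, which gives (b).

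**Critical points are minimizers.** For vectors $Z_0,\dots,Z_m$, put $Z_{-1}=-Z_m$ and $u_j=Z_j-Z_{j-1}$ for $0\leqslant j\leqslant m$. With $t_0=-1$ and $t_{m+1}=1$, define
$$S_t(Z)=2\sum_{k=0}^m(t_{k+1}-t_k)\|Z_k\|^2.$$
Let $\alpha$ be critical, with objective value $1/\lambda$, and let $t$ be given by (11). Then $S_t(Z)=2\sum_jw_j(\|Z_j\|^2+\|Z_{j-1}\|^2)$, and we claim that
$$S_t(Z)\leqslant\lambda\sum_{j=0}^m\|u_j\|^2/c_j.\tag{13}$$
In case (a), $1/\lambda=(\kappa/2)\sum_j\tan\alpha_j$, and (13) is Lemma 2.2. In case (b), $\lambda=c_k$ and $S_t(Z)=\|u_k\|^2+\|Z_k+Z_{k-1}\|^2$. As $Z_k+Z_{k-1}$ is a signed sum of the $u_j$ with $j\ne k$, the Cauchy–Schwarz inequality gives (13).

For any feasible $\alpha'$, the planar unit vectors $Z_k=\exp(2\mathrm i(\alpha_1'+\dots+\alpha'_k))$ satisfy
$$\|u_j\|=2\sin\alpha_j'\quad(0\leqslant j\leqslant m),\qquad S_t(Z)=4\quad\text{for every }t.\tag{14}$$
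Substituting these in (13) shows that $\alpha$ is a minimizer. Thus $\lambda=\Lambda(c)$.

**The bounds (12).** For the lower bound, test (3) at the vertices and at $\alpha_j=\pi c_j/(2\sum_kc_k)$. For the upper bound, scale $c$ so that $c_j\leqslant1$ and $\sum_jc_j\leqslant2$. We must show that the objective is at least 1. If all $\alpha_j\leqslant\pi/4$, concavity gives $\sum_j\sin\alpha_j\geqslant\sqrt2$, and the Cauchy–Schwarz inequality concludes. If $\alpha_k>\pi/4$, then $\sum_{j\neq k}\sin\alpha_j\geqslant\cos\alpha_k$, so the objective is at least
$$\frac{\sin^2\alpha_k}{c_k}+\frac{\cos^2\alpha_k}{2-c_k}\geqslant\frac12\Big(\frac1{c_k}+\frac1{2-c_k}\Big)\geqslant1 .$$

**Assertions 1 and 2.** For arbitrary $t$, summation by parts gives
$$S_t(Z)=\|u_0\|^2+\|Z_m-Z_0\|^2-2\sum_{i=1}^mt_i\langle u_i,Z_i+Z_{i-1}\rangle.$$
Insert $Z_i+Z_{i-1}=u_0+\sum_{1\leqslant j<i}u_j-\sum_{j>i}u_j$ and use $1/c_0=1+1/\omega$. This yields
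$$K_t(u)=S_t(Z)-\frac{\|u_0\|^2}{c_0}+\frac1\omega\Big\|u_0+\omega\sum_{i=1}^mt_iu_i\Big\|^2.\tag{15}$$
Given $u_1,\dots,u_m$, we can choose $Z_0$ so that the last term vanishes. Assertion 1 then follows from (13).

The hypothesis of assertion 2 extends coordinatewise to planar vectors. Together with (14) and (15), it gives $\sum_j\sin^2\alpha_j'/c_j>1$ whenever $\alpha_0'<\pi/2$. When $\alpha'_0=\pi/2$, the sum is $1/c_0>1$. By compactness, $\Lambda(c)<1$. ∎

### 4.3 A third class of primal-dual algorithms

Taking $Q_i=-t_iL_i$ in Theorem 4.2(2) gives an operator $M_t$ with dual blocks
$$R_{ij}=\delta_{ij}U_i^{-1}-\Gamma_{ij}L_iUL_j^*,\qquad\Gamma_{ij}=(1+t_{\min\{i,j\}})(1-t_{\max\{i,j\}}).\tag{16}$$
The choices $t\equiv1$ and $t\equiv0$ are the first and second metrics of [7]. When every $\nu_i<2$, we set
$$c_0=\frac\mu2,\qquad c_i=\frac{\|E_i\|^2}{1-\nu_i/2}\quad(1\leqslant i\leqslant m).$$

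**Theorem 4.5.**

1. *If every $\nu_i<2$ and $\Lambda(c)<1$, then $M_t$, with $t$ given by (11), is an admissible metric. In particular, the step operators are attainable.*
2. *Suppose that some unit vector $e$ satisfies $\|E_ie\|=\|E_i\|$ for all $i$. If the step operators are attainable, then every $\nu_i<2$ and $\Lambda(c)<1$.*

*Proof.* 1. By (12), $\mu<2$. In (10) we have $a_i=-t_iu_i$ and $\|u_i\|^2/c_i\leqslant(1-\nu_i/2)\|v_i\|^2$. Proposition 4.4(1) therefore gives
$$\mathcal F(v)=\sum_i\Big(1-\frac{\nu_i}2\Big)\|v_i\|^2-K_t(u)\geqslant(1-\Lambda(c))\sum_i\Big(1-\frac{\nu_i}2\Big)\|v_i\|^2 .$$

2. Take $Q$ and $T$ from Lemma 4.3. Renumbering does not affect $\Lambda$, and the diagonal blocks of (9) give $\nu_i<2$. Since $e$ maximizes $\|E_i\,\cdot\|$ on the unit sphere, the vector $\hat v_i=E_ie/\|E_i\|^2$ satisfies $E_i^*\hat v_i=e$. Set $t_i=-\langle Q_i^*\hat v_i,e\rangle$, and let $v_i=\xi_i\hat v_i$ with $\xi\ne0$. Then $u_i=\xi_ie$ and $\langle a_i,e\rangle=-t_i\xi_i$. In particular, $\|\sum_ia_i\|\geqslant|\sum_it_i\xi_i|$. Hence
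$$0<\mathcal F(v)\leqslant\sum_i\xi_i^2/c_i-K_t(\xi),$$
and Proposition 4.4(2) applies. ∎

The hypothesis of part 2 holds when the $E_i$ are multiples of the identity. Thus no weaker sufficient condition can be stated in terms of $\mu$, $\nu_i$, and $\|E_i\|$. In finite dimension, the hypothesis is equivalent to $\|\sum_iE_i^*E_i\|=\sum_i\|E_i\|^2$.

The resulting algorithm accepts variable metrics.

**Proposition 4.6.** *Suppose that every $\nu_i<2$ and $\Lambda(c)<1$, and let $t$ be given by (11). Let $U^{(n)}$ and $U_i^{(n)}$ be metrics such that*
$$U^{(n)}\preccurlyeq U^{(n+1)}\preccurlyeq U,\qquad U_i^{(n)}\preccurlyeq U_i^{(n+1)}\preccurlyeq U_i .$$
*Let $\lambda_n\in\,]0,1]$ with $\inf\lambda_n>0$. From any $(x_0,v_0)$, iterate*

$$\left\lfloor\begin{array}{l}
y_n=x_n-U^{(n)}\big(\nabla h(x_n)+\sum_iL_i^*v_{i,n}\big)\\[1mm]
\text{For }i=1,\dots,m\\
\quad\left\lfloor\begin{array}{l}
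y_{i,n}=y_n+t_i(y_n-x_n)-2\sum_{j<i}(t_i-t_j)d_{j,n}\\[1mm]
q_{i,n}=\operatorname{prox}_{g_i^*}^{(U_i^{(n)})^{-1}}\Big(v_{i,n}+U_i^{(n)}\big(L_iy_{i,n}-\nabla\ell_i^*(v_{i,n})\big)\Big)\\[1mm]
d_{i,n}=U^{(n)}L_i^*(q_{i,n}-v_{i,n})\\[1mm]
v_{i,n+1}=v_{i,n}+\lambda_n(q_{i,n}-v_{i,n})
\end{array}\right.\\[1mm]
x_{n+1}=x_n+\lambda_n\big(y_n-\sum_i(1-t_i)d_{i,n}-x_n\big).
\end{array}\right.\tag{17}$$

*Then $(x_n,v_n)$ converges weakly to a solution of Problem 4.1.*

*Proof.* Let $M_n$ be the operator $M_t$ built from $U^{(n)}$ and the $U_i^{(n)}$. The associated operator (7) has $T_{ij}=2(t_i-t_j)L_iU^{(n)}L_j^*$ for $j<i$. Hence (8) identifies (17) with (4).

The matrix $\Gamma$ is positive semidefinite, since it is the Gram matrix of the functions $s\mapsto\operatorname{sign}(s-t_i)+t_i$ in $L^2([-1,1],ds/2)$. By (16), $M_t$ is therefore nonincreasing in each step operator. With Theorem 4.5(1), this gives
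$$M_n\succcurlyeq M_{n+1}\succcurlyeq M_t\succcurlyeq\beta D$$
for some $\beta>1/2$, and $M_t\succ0$. Theorem 2.1 applies. ∎

If $L^*v_n$ is updated recursively, an iteration uses each of $\nabla h$, $\nabla\ell_i^*$, $\operatorname{prox}_{g_i^*}$, $L_i$, and $L_i^*$ once. The inner loop is sequential, and it needs only the two running sums $\sum_jd_{j,n}$ and $\sum_jt_jd_{j,n}$.

The condition given in [7] for the second class is $\mu<2$ and $\sum_i\|E_i\|^2+\max_i\nu_i/2<1$. By (12), it implies $\Lambda(c)<1$. For $m$ equal entries, Proposition 4.4 gives
$$\Lambda(c_1,\dots,c_1)=\frac{c_1}{m\sin^2(\pi/2m)}.$$
Moreover, $\Lambda(c_0,c_1,\dots,c_m)\to\Lambda(c_1,\dots,c_m)$ as $c_0\downarrow0$, by compactness in (3). Thus, for equal blocks and $\mu\downarrow0$, the threshold for $\sum_{i\geqslant1}c_i$ tends to
$$m^2\sin^2\frac{\pi}{2m}=1,\ 2,\ \frac94,\ \dots\ \uparrow\ \frac{\pi^2}4 .$$

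Proposition 4.4 also gives the comparison with [23]. The convergence condition of [23, Theorem 3.6], with $\alpha=1$ in its notation, involves the symmetric matrix with entries $1-u_j+u_iu_j$ for $i\leqslant j$. Under the substitution $u_i=(1+3t_i)/2$, this is $3/4$ times the matrix of $K_t$ with $\omega=3$. For linearized blocks, its optimized strict form is therefore $\Lambda(1,c_1,\dots,c_m)<4/3$. For many equal blocks, the threshold for $\sum_ic_i$ tends to the minimum of $\theta^2/(\sin^2\theta-1/4)$ on $]\pi/6,\pi/2]$, which is about $2.18$.

### 4.4 Metrics adapted to the linear operators

When the $E_i$ have no common maximizing vector, a general $Q$ can gain an unbounded factor. The gradient step determines how large that factor can be.

**Theorem 4.7.** *Let $0<\mu<2$ and $\gamma=\arccos(\mu-1)/\pi$.*

1. *Attainable step operators always satisfy $\|\sum_iE_i^*E_i\|\leqslant(4m)^\gamma$.*
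2. *Let $\mathcal H=\mathbb R^m$, $\mathcal G_i=\mathbb R$, and $\nu_i=0$. For every $\delta\in\,]0,1[$, there are operators $L_i$ for which the identity step operators are attainable and $\|\sum_iE_i^*E_i\|\geqslant(1-\delta)m^\gamma$.*

The idea is that (9) confines the numerical range of $T$ to a sector. We then apply the classical bound for triangular truncation [11, 19] to $\log T$. The example is a fractional power of an accretive matrix, as studied by Kato [14].

*Proof.* Let $\psi=\arctan\sqrt\omega$. Then $\sin^2\psi=\mu/2$, and so $\pi/2-\psi=\gamma\pi/2$.

1. Take $Q$ and $T$ as in (9). For $v,v'\in\mathcal G$, we have
$$\langle v',T^{\rm a}v\rangle=\langle E^*v',Q^*v\rangle-\langle Q^*v',E^*v\rangle.$$
The arithmetic–geometric mean inequality and (9) then give
$$2\sqrt\omega\,|\langle v',T^{\rm a}v\rangle|\leqslant\langle v,T^{\rm s}v\rangle+\langle v',T^{\rm s}v'\rangle.\tag{18}$$

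Fix a unit vector $v$ and write $v_i=\|v_i\|\hat v_i$ with $\|\hat v_i\|=1$. The real $m\times m$ matrix $X=(\langle\hat v_i,T_{ij}\hat v_j\rangle)$ is lower triangular with unit diagonal, and
$$\|E^*v\|^2\leqslant\langle v,Tv\rangle\leqslant\|X\|.$$
It suffices to bound $\|X\|$, and we may assume that $m\geqslant2$. By (18), $X^{\rm s}\pm\mathrm i\sqrt\omega X^{\rm a}\succcurlyeq0$ on $\mathbb C^m$. In other words, both matrices $e^{\pm\mathrm i\psi}X$ have positive semidefinite Hermitian part.

We use von Neumann's inequality for the half-plane: if $Y+Y^*\succcurlyeq0$ and the spectrum of $Y$ lies in $\{\operatorname{Re}z>0\}$, then $\|\varphi(Y)\|\leqslant\sup_{\operatorname{Re}z>0}|\varphi(z)|$ for every bounded holomorphic $\varphi$. Let $N=\log X$, which is real and strictly lower triangular. Taking $Y=e^{\pm\mathrm i\psi}X$ and $\varphi(z)=z^{\mathrm is}$, with $s\in\mathbb R$, gives $e^{\mp\psi s}\|e^{\mathrm isN}\|\leqslant e^{\pi|s|/2}$. Hence $\|e^{\mathrm isN}\|\leqslant e^{\gamma\pi|s|/2}$. Differentiating at $s=0$ from both sides yields
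$$\|N^{\rm a}\|\leqslant\gamma\pi/2 .$$

Let $\theta_l=(2l-1)\pi/m$. For integers $|k|<m$,
$$\operatorname{sign}k=\frac1m\sum_{l=1}^m\cot(\theta_l/2)\sin(k\theta_l).$$
Indeed, $\cot(\theta/2)\sin k\theta=1+2\sum_{r=1}^{k-1}\cos r\theta+\cos k\theta$ for $k\geqslant1$, and $\sum_l\cos r\theta_l=0$ for $0<r<m$.

Let $\xi\in\mathbb R^m$ be a unit vector. Testing $N^{\rm a}$ on $(\xi_je^{-\mathrm ij\theta})_j$ shows that $|\sum_{i,j}N^{\rm a}_{ij}\xi_i\xi_j\sin((i-j)\theta)|\leqslant\|N^{\rm a}\|$ for every $\theta$. Therefore
$$\langle\xi,N\xi\rangle=\sum_{i,j}\operatorname{sign}(i-j)N^{\rm a}_{ij}\xi_i\xi_j\leqslant\frac{\gamma\pi}{2m}\sum_{l=1}^m\Big|\cot\frac{\theta_l}2\Big|\leqslant2\gamma\sum_{l\leqslant m/2}\frac1{2l-1}.$$
The last sum is at most $1+\frac12\ln(m/2)$, so $\langle\xi,N\xi\rangle\leqslant\gamma\ln(4m)$. It follows that $\|X\|=\|e^N\|\leqslant(4m)^\gamma$.

2. Let $J$ be the lower shift on $\mathbb R^m$. Set $C=(\mathrm{Id}+J)(\mathrm{Id}-J)^{-1}$ and $X=C^\gamma$. Then $X$ is the lower triangular Toeplitz matrix of $\varphi(z)=((1+z)/(1-z))^\gamma$. Its diagonal entries are 1, and all its entries are nonnegative because $\varphi(z)=\exp(2\gamma\operatorname{artanh}z)$.

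On the unit disc, $|\arg\varphi|<\gamma\pi/2$, so $\operatorname{Re}(e^{\mathrm i\psi}\varphi)\geqslant0$. The Toeplitz matrix $e^{\mathrm i\psi}X$ thus has positive semidefinite Hermitian part. Equivalently,
$$X^{\rm s}+\mathrm i\sqrt\omega X^{\rm a}=FF^*$$
for some complex $m\times m$ matrix $F$.

Let $\xi=(1,\dots,1)/\sqrt m$. After multiplying $F$ on the right by a unitary matrix, we may assume that $F^*\xi$ is real. Write $F=\bar E-\mathrm i\sqrt\omega\,\bar Q$ with $\bar E$ and $\bar Q$ real. Then
$$X^{\rm s}=\bar E\bar E^*+\omega\bar Q\bar Q^*,\qquad X^{\rm a}=\bar E\bar Q^*-\bar Q\bar E^*,\qquad\bar Q^*\xi=0.$$
Hence (9) holds with
$$L=E=\sqrt{1-\delta}\,\bar E,\qquad Q=\sqrt{1-\delta}\,\bar Q,\qquad T=(1-\delta)X+\delta\,\mathrm{Id}.$$
No row of $L$ vanishes, since $\bar E\bar E^*\xi=X^{\rm s}\xi$ has positive entries. Moreover, $\|E^*\xi\|^2=(1-\delta)\langle\xi,X\xi\rangle$.

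It remains to bound $\langle\xi,X\xi\rangle$ from below. We have $C^{\rm s}=m\,\xi\xi^*$. For $s>0$, the vector $\eta=(s+C)^{-1}\xi$ therefore satisfies
$$\langle\xi,\eta\rangle=s\|\eta\|^2+m\langle\xi,\eta\rangle^2\geqslant(s+m)\langle\xi,\eta\rangle^2.$$
Thus $\langle\xi,\eta\rangle\leqslant1/(s+m)$, and so $\langle\xi,C(s+C)^{-1}\xi\rangle\geqslant m/(s+m)$. The formula
$$C^\gamma=\frac{\sin\pi\gamma}\pi\int_0^\infty s^{\gamma-1}C(s+C)^{-1}\,ds$$
now gives $\langle\xi,X\xi\rangle\geqslant m^\gamma$. ∎

Part 2 shows that the exponent is sharp. Unlike (17), it is not a recipe for given operators $L_i$.

## 5. Application to image restoration

The restoration problem of [7, Section 5] has $f=0$, $\nu_i=0$, a strongly convex data term $h$, a range constraint with $L_1=\mathrm{Id}$, and a total variation term with $L_2$ the discrete gradient. Take scalar steps $\tau,\sigma_1,\sigma_2$, so that $c_1=\tau\sigma_1$ and $c_2=\tau\sigma_2\|L_2\|^2$. Since $L_1=\mathrm{Id}$, Theorem 4.5 gives the exact attainable region.

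If $c_0,c_1,c_2$ are the sides of a nondegenerate triangle, the numbers $2\alpha_j$ are its angles. The law of cosines then gives
$$\Lambda(c)=\frac{4c_0c_1c_2}{2(c_0c_1+c_1c_2+c_2c_0)-c_0^2-c_1^2-c_2^2}.$$
Otherwise $\Lambda(c)=\max_jc_j$. For $\mu=1$ and $c_1=c_2$, the condition is $c_1<(2+\sqrt2)/4\approx0.854$, whereas the second class requires $c_1<1/2$. Both dual steps can thus be increased by 70%, and no explicit admissible metric passes this threshold.

A gain is also available when isotropic total variation is the only nonsmooth term. Use forward differences with Neumann boundary conditions, and color pixel $(k,l)$ by $k-l$ modulo 3. Stencils of the same color are disjoint, so we obtain three blocks with $\|L_i\|^2\leqslant3$, each of which is processed in parallel. Since $\Lambda(3\tau\sigma,3\tau\sigma,3\tau\sigma)=4\tau\sigma$, any product $\tau\sigma<1/4$ is allowed when $\mu$ is small enough. The customary bound is $\tau\sigma<1/8$.

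Finally, the larger steps improve the convergence rate when the $g_i$ are smoothed, as in Huber total variation.

**Proposition 5.1.** *Run (17), under the assumptions of Proposition 4.6, with the constant steps $U,U_i$ and $\lambda_n\equiv1$. Suppose that $h-\frac\rho2\|\cdot\|^2_{U^{-1}}$ and each $g_i^*-\frac\varepsilon2\|\cdot\|^2_{U_i^{-1}}$ are convex, with $\rho,\varepsilon>0$. Let $M_t\succcurlyeq\beta D$ with $\beta>1/2$, and set $\rho'=(2-1/\beta)\rho$. Then the squared distance to the solution is $O((1-\delta)^n)$, where*
$$\frac1\delta=1+\frac1{\rho'}+\frac1{2\varepsilon}.$$

*Proof.* Let $\bar z=(\bar x,\bar v)$ be the solution and $M=M_t$. Set
$$e_n=z_n-\bar z,\quad b_n=Bz_n-B\bar z,\quad X_n=\|x_n-\bar x\|_{U^{-1}},\quad V_n^2=\sum_i\|v_{i,n}-\bar v_i\|_{U_i^{-1}}^2 .$$
Strong convexity of $g^*$ gives $\langle M(e_n-e_{n+1})-b_n,e_{n+1}\rangle\geqslant\varepsilon V_{n+1}^2$. Put $\Phi_n=\|e_n\|_M^2+2\varepsilon V_n^2$ and $\Delta_n=\rho'X_n^2+2\varepsilon V_n^2$. Completing a square, and then using cocoercivity and the strong convexity of $h$, we obtain
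$$\Phi_{n+1}\leqslant\|e_n\|_M^2+\|b_n\|^2_{M^{-1}}-2\langle b_n,e_n\rangle\leqslant\Phi_n-\Delta_n .$$
Since $\Gamma\succcurlyeq0$, (16) gives $R\preccurlyeq\operatorname{diag}(U_i^{-1})$, and hence $\|e_n\|_M\leqslant X_n+V_n$. By the Cauchy–Schwarz inequality, $\Phi_n\leqslant\Delta_n/\delta$. ∎

As $\varepsilon\downarrow0$ with the other parameters fixed, the factor is $1-2\varepsilon+O(\varepsilon^2)$. For comparison, let $g_i^*=\frac\varepsilon2\|\cdot\|^2_{U_i^{-1}}$ and $\ell_i^*=0$. The second class then multiplies the squared norm of an error in $\{0\}\times\ker L^*$ by exactly $(1+\varepsilon)^{-2}$. For a fixed problem, $\varepsilon$ is proportional to the dual steps. Thus, when the smoothing is light and $\ker L^*\neq\{0\}$, as it is for total variation, the gain in step size is also a gain in the worst-case linear rate.
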